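# Model Checking Knowing How under Confusion of Actions, Order and Repetition: A Classification for Closed Regular Repertoires

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the uncertainty-based semantics for *knowing how*, an agent knows how to reach a goal when a whole class of plans that she cannot tell apart reaches it. This semantics was motivated by agents who confuse basic actions, their order, or the number of their repetitions. We classify model checking for every fixed agent whose uncertainty is generated by equations of these three kinds over finitely many actions, and whose available plans form a regular set closed under the equations. Checking a formula $\mathsf{Kh}(p,q)$ on a finite transition system is in P, NP-complete, PSPACE-complete or undecidable, and an algorithm determines which case applies. Undecidability is characterized by two patterns in the agent's plans. The proof also classifies the inclusion of any fixed recognizable trace language in a given rational one.

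## 1 Introduction

Epistemic logic [10] explains knowledge through indistinguishability: an agent knows a fact when it holds in all the situations she might take for the actual one. Logics of *knowing how* deal with her abilities. In Wang's logic [23], she knows how to achieve $\varphi$ given $\psi$ if some plan, that is, some finite sequence of actions, is guaranteed to lead from $\psi$-states to $\varphi$-states.

Areces, Fervari, Saravia and Velázquez-Quesada [3, 4] combined the two ideas. They give each agent a set of available plans and an equivalence relation on it, and they require a whole equivalence class to succeed. Their motivation is a baker with three possible shortcomings. She may confuse two mixing methods, disregard the order in which ingredients are added, or see no difference between opening the oven once and opening it repeatedly. These shortcomings can be written as equations:
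$$a=b,\qquad ab=ba,\qquad aa=a.$$
The same authors leave open the effect of restricting how indistinguishability is constructed, and the study of group notions such as common knowing how.

The basic question about such a baker is whether she knows how to bake a cake in a given kitchen. The existing algorithms do not answer it. Model checking is in P when the classes are listed explicitly [3]. Demri and Fervari [7] showed that it stays in P for finitely many regular classes, and that it is PSPACE-complete for Wang's logic, where there is no uncertainty. (Satisfiability is NP-complete under both semantics [2, 3].) But a single equation $ab=ba$ already produces infinitely many non-trivial classes.

The closest results come from the theory of Mazurkiewicz traces, which studies words modulo equations $ab=ba$. Equivalence and universality of rational trace languages are decidable exactly when the commutation relation is transitive on distinct letters [1, 8]. The negative half goes back to Ibarra [14] and Lisovik [16]. Recent work [15, 24] also takes the commutation relation as its parameter. The universality theorem settles decidability for agents who have every plan available and confuse only order. At the other extreme, for agents who confuse nothing, the complexity follows from Hunt, Rosenkrantz and Szymanski's analysis of containment of a fixed regular set [13]. We treat the three confusions and the availability of plans together. In this setting transitivity is no longer the dividing line, and a second cause of undecidability appears.

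**Our contributions.** Throughout, there are finitely many actions, and the agent is fixed. Her uncertainty is generated by equations $a=b$, $ab=ba$ and $a^{k+1}=a^k$ with $k\ge1$. Her available plans form a regular set closed under these equations.

1. We prove that checking $\mathsf{Kh}(p,q)$ is in P, NP-complete, PSPACE-complete or undecidable, and that the case can be computed from the agent (Theorem 3).
2. We show that the problem is undecidable exactly when one of two patterns occurs, which we call *products* and *relays*. The main step is a decomposition theorem for sets of plans that avoid both (Theorem 1).
3. When every plan is available, we give an explicit criterion, in which undecidability is witnessed by at most five actions, counted up to identification (Theorem 4). The classification also covers common knowing how among agents with the same available plans.

In the language of traces, we classify the problem $K\subseteq[L]$ for every fixed regular $K$ closed under commutation. Here $L$ is a given regular language and $[L]$ is its closure (Theorem 2). This inclusion also arises when proofs of concurrent programs are checked up to commutativity, where it is known to be undecidable in general [11].

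**Outline.** Section 2 recalls the logic and the results on words that we use. Section 3 introduces equational agents. Section 3.1 reduces their model checking problem to traces, Section 3.2 presents the two patterns, and Section 3.3 proves the decomposition theorem. Section 3.4 derives the classification, and Section 3.5 specializes it to agents with every plan available. Section 4 concludes.

## 2 A logic of knowing how with uncertainty

**Syntax and semantics.** We follow [3], taking the set $\mathsf{Act}$ of actions to be finite and non-empty. Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\mathsf{Kh}_i(\varphi,\varphi),$$
where $p\in\mathsf{Prop}$ and $i$ ranges over a finite set of agents. A *plan* is a word in $\mathsf{Act}^*$.

**Definition 1 (Labeled transition systems).** An LTS is a tuple $\langle W,R,V\rangle$ with $W\ne\varnothing$, relations $R_a\subseteq W\times W$ for $a\in\mathsf{Act}$, and $V:W\to2^{\mathsf{Prop}}$. The relation $R_\sigma$ of a plan is obtained by composition. A plan $\sigma$ is *strongly executable* at $s$ if, for each prefix $\tau a$ of $\sigma$, every state in $R_\tau(s)$ has an $R_a$-successor.

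**Definition 2 (Uncertainty-based semantics).** An uncertainty-based LTS adds, for each agent $i$, a non-empty set $P_i$ of plans and an equivalence relation $\sim_i$ on $P_i$. A plan *fails* for $(\psi,\varphi)$ if, at some $\psi$-state, it is not strongly executable or can lead to a $\neg\varphi$-state. The formula $\mathsf{Kh}_i(\psi,\varphi)$ holds everywhere if some $\sim_i$-class contains no failing plan, and nowhere otherwise. Atoms and Boolean connectives are interpreted as usual.

The following connection with nondeterministic finite automata (NFAs) is of the kind used in [7].

**Proposition 1.** *Given a finite LTS, the plans that fail for $(p,q)$ are accepted by an NFA with $|W|+1$ states. Conversely, given an NFA, one can build in polynomial time an LTS whose failing plans for $(p,q)$ are exactly the accepted words.*

*Proof.* Add a sink that receives every missing transition and loops on all actions. Let the $p$-states be initial, and let the sink and the $\neg q$-states be accepting. Conversely, complete the NFA with a rejecting sink, so that every plan is strongly executable. Make $p$ true at the initial states and $q$ true at the rejecting states. ∎

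**Traces.** Let $\Sigma$ be a finite, linearly ordered alphabet with a symmetric and irreflexive *independence* relation $I$. Letters that are not independent are *dependent*; in particular, each letter depends on itself. Write $u\perp v$ if every letter of $u$ is independent of every letter of $v$, and likewise for sets of letters. A non-empty word is *connected* if its letters induce a connected graph under dependence.

Let $\equiv$ be the congruence generated by $ab=ba$ for $(a,b)\in I$. Write $[L]$ for the set of words equivalent to a word of $L$, and call $L$ *closed* if $L=[L]$. Let $\mathsf{Lex}$ consist of the lexicographically least word of each class. We use five standard facts (see [8]).

- **(T1)** $u\equiv v$ iff $u$ and $v$ have the same projection on $\{a,b\}$ for all dependent $a,b$. In particular, $\equiv$ is cancellative.
- **(T2)** If $uv\equiv u'v'$, there are words $t,t'$ and $\alpha\perp\beta$ with $u\equiv t\alpha$, $v\equiv\beta t'$, $u'\equiv t\beta$ and $v'\equiv\alpha t'$.
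- **(T3)** A word is in $\mathsf{Lex}$ iff it has no factor $bua$ with $a<b$ and $a\perp bu$. Thus $\mathsf{Lex}$ is regular and closed under factors. If $x\neq\epsilon$ and $xx\in\mathsf{Lex}$, then $x$ is connected [18].
- **(T4)** If $[L]$ and $[L']$ are regular, then $[LL']$ is effectively regular. If moreover all words of $L$ are connected, then $[L^*]$ is regular [18].
- **(T5)** Let $\Sigma_0=\{a,b,c\}$, where $c\perp ab$ and $a,b$ are dependent. It is undecidable whether a given regular $L$ satisfies $[L]=\Sigma_0^*$ [14, 16].

The positions of a word are partially ordered: $e\prec f$ if some increasing sequence of positions leads from $e$ to $f$ with consecutive letters dependent. Equivalent words have the same order, once the $k$th occurrences of each letter are identified. A set $X$ of positions is *convex* if $e\prec f\prec e'$ with $e,e'\in X$ implies $f\in X$. In that case $w\equiv u\,(w|_X)\,v$ for some $u,v$, where $w|_X$ is the subword at the positions in $X$.

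**Bounded languages and Parikh images.** A language is *bounded* if it is contained in some $z_1^*\cdots z_d^*$. It has *polynomial growth* if it has polynomially many words of length at most $n$. Its *Parikh image* is the set of letter-count vectors of its words.

- **(B)** A regular language is bounded iff it has polynomial growth, iff it contains no set $u\{y,z\}^*v$ with $yz\ne zy$. This property is decidable [12, 21]. Two words with $yz\ne zy$ generate $\{y,z\}^*$ freely.
- **(P)** Fix an alphabet of size $k$. From an NFA one can compute in polynomial time its Parikh image, as a union of linear sets with at most $k$ periods each and all numbers written in unary [22, Theorem 4.1].

We call a closed regular language $K$ *sparse* if $K\cap\mathsf{Lex}$ has polynomial growth. Equivalently, $K$ has polynomially many classes of words of length at most $n$.

## 3 Equational uncertainty

The baker's confusions do not depend on where in a plan they occur, so they generate a congruence. We also allow her to count repetitions up to a threshold.

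**Definition 3 (Equational agents).** An *equational agent* is a pair $(\Theta,P)$. The set $\Theta$ is a finite set of equations of the forms
$$a=b,\qquad ab=ba,\qquad a^{k+1}=a^k\qquad(a,b\in\mathsf{Act},\ k\ge1),$$
and $\sim$ is the congruence it generates on $\mathsf{Act}^*$. The *repertoire* $P$ is a non-empty regular union of $\sim$-classes. The agent has the plans in $P$ available, with indistinguishability $\sim$.

The problem $\mathrm{MC}(\Theta,P)$ asks, given a finite LTS, whether $\mathsf{Kh}(p,q)$ holds for this agent.

The pair $(\varnothing,\mathsf{Act}^*)$ is the agent of Wang's logic.

### 3.1 From plans to traces

We first absorb identification and repetition into the repertoire.

**Definition 4 (Escape problem).** For a closed regular $K\subseteq\Sigma^*$, the problem $\mathrm{Esc}(K)$ asks, given an NFA for a language $L$, whether $K\not\subseteq[L]$. A word in $K\setminus[L]$ is a *witness*.

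Given $\Theta$, let $\Sigma\subseteq\mathsf{Act}$ contain one representative of each class of actions under the equations $a=b$. Replace every action in $\Theta$ by its representative. Distinct letters are independent if the resulting equations say that they commute. Let $k_a$ be the least $k$ for which $a^{k+1}=a^k$ is among the resulting equations, with $k_a=\infty$ if there is none.

Write $D(a)$ for the set of letters dependent on $a$. A word over $\Sigma$ is *reduced* if, whenever $k_a<\infty$, its projection on $D(a)$ has no factor $a^{k_a+1}$. Let $\mathsf{Red}$ be the set of reduced words.

**Proposition 2.** *The language $K=P\cap\mathsf{Red}$ is closed and regular. Each $\sim$-class in $P$ contains exactly one $\equiv$-class of $K$, whose words are shortest in the $\sim$-class. The problems $\mathrm{MC}(\Theta,P)$ and $\mathrm{Esc}(K)$ reduce to each other in polynomial time.*

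*Proof.* A swap of independent letters can change the projection on $D(a)$ only by swapping two letters other than $a$. Hence $\mathsf{Red}$ is closed, and so is $K$. Both are regular.

Define $w\cdot a=w$ if $k_a<\infty$ and the projection of $w$ on $D(a)$ ends in $a^{k_a}$, and $w\cdot a=wa$ otherwise. Let $\rho(\sigma)$ be obtained from $\epsilon$ by applying, in this way, the representatives of the letters of $\sigma$. Then $\rho$ is computed by a finite transducer. It does not lengthen words, its values are reduced, and it fixes reduced words.

If $w\cdot a=w$, then $w\equiv w'a^{k_a}$ for some $w'$, so $wa\sim w$. Thus $\rho(\sigma)\sim\sigma$. The observation about swaps shows that $w\equiv w'$ implies $w\cdot a\equiv w'\cdot a$. Moreover, $(w\cdot a)\cdot b\equiv(w\cdot b)\cdot a$ for independent $a,b$, and after $k_a$ applications of $a$, further applications change nothing. So the operation respects all the equations, and
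$$\sigma\sim\tau\quad\text{iff}\quad\rho(\sigma)\equiv\rho(\tau).$$
This gives the second claim and shows that $\rho(P)=K$.

The class of $\sigma$ avoids a set $F$ of plans iff $\rho(\sigma)\notin[\rho(F)]$. Taking for $F$ the failing plans, $\mathsf{Kh}(p,q)$ holds iff $K\not\subseteq[\rho(F)]$. Conversely, given $L$, take $F=\rho^{-1}(L)$. Then $\rho(F)=L\cap\mathsf{Red}$, and $K\subseteq[L\cap\mathsf{Red}]$ iff $K\subseteq[L]$. Proposition 1 completes both reductions. ∎

From now on, $K$ is an arbitrary closed regular language unless stated otherwise.

### 3.2 Two causes of undecidability

The first pattern is a copy of the classical situation in (T5).

**Definition 5 (Product).** A *product* in $K$ consists of words $u,v$ and connected words $x,y,z$ such that
$$x\perp yz,\qquad yz\not\equiv zy,\qquad ux^*\{y,z\}^*v\subseteq K.$$

**Proposition 3.** *If $K$ has a product, then $\mathrm{Esc}(K)$ is undecidable.*

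*Proof.* Let $\mu:\Sigma_0^*\to\Sigma^*$ send $a,b,c$ to $y,z,x$. By (T1), the projections of $y$ and $z$ on some dependent pair do not commute, so they generate a free monoid. Distinct sequences of $y$'s and $z$'s are therefore inequivalent. Since $x\perp yz$, we get $\mu(s)\equiv\mu(s')$ iff $s\equiv s'$.

The set $N=[ux^*\{y,z\}^*v]\subseteq K$ is regular by (T4). Given a regular $L_0\subseteq\Sigma_0^*$, put
$$L=(\Sigma^*\setminus N)\cup u\,\mu(L_0)\,v.$$
By cancellation, $K\subseteq[L]$ iff $[L_0]=\Sigma_0^*$. Apply (T5). ∎

The second pattern needs no loop that runs in parallel with an entire computation. Loops overlap a few at a time, and pass a number along.

**Definition 6 (Templates).** An *item* is a letter or a *block* $x^+$, where $x$ is a connected word. A *template* is a finite sequence of items, also read as a regular expression. Its *instances* arise by giving each block a positive exponent.

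Two items are *dependent* if they contain dependent letters. A *chain* is a subsequence of the template in which consecutive members are dependent. Two distinct blocks are *concurrent* if no chain leads from the earlier to the later. They are *linked* if they are joined by a path of concurrent pairs of blocks.

Whether two blocks are concurrent depends only on them and on the items between them.

**Definition 7 (Relay).** A *relay* in $K$ consists of words $u,v$ and a template $E$ that begins with a block and satisfies the following. We call the copies of $E$ *rounds*.

- **(R1)** $uE^+v\subseteq K\cap\mathsf{Lex}$.
- **(R2)** A word of $uE^+v$ determines its number of rounds and all its exponents.
- **(R3)** In $EE$, the first blocks of the two rounds are linked.

**Proposition 4.** *If $K$ has a relay, then $\mathrm{Esc}(K)$ is undecidable.*

*Proof.* We use Minsky's coding [17] and the usual method of describing incorrect computations. Take a deterministic two-counter machine with control states $0,\dots,s-1$. Code the configuration $(j,c_1,c_2)$ by $s2^{c_1}3^{c_2}+j$, and let $n_0$ code the initial configuration.

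On a number $sm+j$ with $m\ge1$, an instruction changes $j$ and multiplies $m$ by 2 or 3, or tests divisibility and possibly divides. This defines a function $\mathit{next}$ on the positive integers. We let it fix the numbers below $s$, and those in the set $Z$ of numbers whose state is halting. Both $Z$ and the graph of $\mathit{next}$ are effectively semilinear. Call $n$ *halting* if its orbit meets $Z$. Then $n$ is halting iff $\mathit{next}(n)$ is.

By (R2), we may call a word of $uE^+v$ *correct* if:

1. the first block of the first round has exponent $n_0$;
2. the first block of the last round has its exponent in $Z$;
3. concurrent blocks in the same round have equal exponents;
4. if a block with exponent $n$ is concurrent with a block of the next round, the latter has exponent $\mathit{next}(n)$.

If the machine halts, we get a correct word by giving all blocks of round $j$ the exponent $\mathit{next}^{j-1}(n_0)$. Conversely, take a correct word. In each pair considered in 3 or 4, both exponents are halting or neither is. By (R3), the same is true of the first blocks of consecutive rounds. Conditions 1 and 2 then show that $n_0$ is halting.

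We next construct a regular $L_1$ with the same closure as the set of incorrect words. The words violating 1 or 2 form a regular set. For 3 and 4, fix a concurrent pair, and write $E$, respectively $EE$, as $A\,x^+\,B\,y^+\,A'$. The pairs of exponents that violate the condition form a semilinear set $S$.

Let $B_2$ consist of the items of $B$ reachable by a chain from $x^+$, and let $B_1$ consist of the others. Each item of $B_1$, and also $y^+$, is independent of $x^+$ and of all earlier items of $B_2$. For corresponding instances $b,b_1,b_2$ we thus have
$$x^n\,b\,y^{n'}\equiv b_1\,x^ny^{n'}\,b_2,\qquad\text{with }x\perp y.$$
Represent a linear set with base $(m_0,m'_0)$ and periods $(m_j,m'_j)$ by the expression $x^{m_0}y^{m'_0}\prod_j(x^{m_j}y^{m'_j})^*$. Taking a union gives a regular $L_S$ with $[L_S]=[\{x^ny^{n'}:(n,n')\in S\}]$. The words violating the condition at this pair, in some round, have the same closure as
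$$uE^*A\,B_1\,L_S\,B_2\,A'E^*v.$$
A finite union gives $L_1$.

Put $L=L_1\cup(\mathsf{Lex}\setminus uE^+v)$. Since distinct words of $\mathsf{Lex}$ are inequivalent, (R1) shows that $K\setminus[L]$ is the closure of the set of correct words. It is non-empty iff the machine halts. ∎

**Example 1.** A relay can occur without a product. Take $a_0<\dots<a_4$, with $a_i$ independent exactly of $a_{i\pm1}$, indices being modulo 5. The language
$$K=[(a_0^+a_1^+a_2^+a_3^+a_4^+)^*]$$
is regular by (T4). It has the relay
$$u=a_0,\qquad E=a_1^+a_2^+a_3^+a_0^+a_4^+,\qquad v=a_1a_2a_3a_4.$$
Membership in $\mathsf{Lex}$ follows from (T3). The path for (R3) visits the blocks of $a_1,a_2,a_3,a_4,a_0$, and then the next block of $a_1$.

Number the maximal powers of single letters in a word of the defining expression. Those at distance 2 or 3 are dependent, so all those at distance at least 2 are ordered by $\prec$. The positions incomparable with a given position therefore spell a word in some $a_{i-1}^*a_{i+1}^*$. A product would require exponentially many classes of such words, so there is none.

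### 3.3 Tame languages

We now show that a language without either pattern has a simple structure.

**Definition 8 (Width).** A *cut* of a word $w$ is a factorization $w=uv$. Its *width* is the largest $n$ such that $u\equiv t\alpha$ and $v\equiv\beta t'$ for some words $t,t'$ and some $\alpha\perp\beta$ with $|\alpha|=|\beta|=n$.

By (T2), the width bounds how far an equivalent word can have departed from $w$ after $|u|$ steps.

**Definition 9 (Tameness).** Given $C\in\mathbb N$ and words $z_1,\dots,z_d$, a factorization $w_1\cdots w_m$ is *admissible* if each $w_j$ is in $z_1^*\cdots z_d^*$ and each cut between consecutive factors has width at most $C$ in the whole word. The language $K$ is *tame* if, for some $C,z_1,\dots,z_d$, every word of $K$ is equivalent to one with an admissible factorization.

Sparse languages are tame, with $m=1$, by (B).

For the rest of this subsection, **assume that $K$ has no product**. Two sets of positions are *incomparable* if they are disjoint and no member of one is related by $\prec$ to a member of the other.

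**Lemma 1.** *There are $\kappa\ge1$ and a sparse closed regular language $B_0$ with the following property. If $X,Y$ are incomparable sets of positions in $w\in K$, with $|X|\ge\kappa$ and $Y$ convex, then $w|_Y\in B_0$.*

*Proof.* Give two words the same *type* if they contain the same letters and have the same image in the syntactic monoid of $K$. There are finitely many types, and each is closed and regular. Let $\kappa$ exceed the length of every word in a finite type, and let $B_0$ be the union of the sparse types.

Replace $X$ by its convex hull, which is still incomparable with $Y$. Then $X\cup Y$ is convex. So $w\equiv u\alpha\beta v$, where $\alpha=w|_X$, $\beta=w|_Y$ and $\alpha\perp\beta$.

The type of $\alpha$ is infinite, so its intersection with $\mathsf{Lex}$ contains some $u_1x^*v_1$ with $x\ne\epsilon$. Suppose $\beta\notin B_0$. By (B), the intersection of its type with $\mathsf{Lex}$ contains some $u_2\{y,z\}^*v_2$ with $yz\ne zy$. By (T3), the words $x,y,z$ are connected and $yz\not\equiv zy$.

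Replacing $\alpha$ and $\beta$ by words of the same types preserves their independence and membership in $K$. Hence
$$uu_1u_2\,x^*\{y,z\}^*\,v_1v_2v\subseteq K.$$
This is a product, contrary to the assumption. ∎

**Lemma 2.** *There are non-empty words $z_1,\dots,z_d$, with $d\ge1$, having the following property. Let $w'gw''\in K\cap\mathsf{Lex}$, and let $X$ and $Y$ be incomparable sets of $\kappa$ positions each, lying in $w'$ and $w''$ respectively. Then $g\in z_1^*\cdots z_d^*$.*

*Proof.* Let $Y_2$ be the set of positions of $g$ that are above some member of $X$, and let $Y_1$ contain its other positions. Each is the intersection of an interval with an upward or downward closed set, so both are convex. Also $g\equiv g_1g_2$, where $g_j$ is the subword at $Y_j$.

The set $Y_1$ is incomparable with $X$ by construction. The set $Y_2$ is incomparable with $Y$, since otherwise a member of $X$ would be below a member of $Y$. Lemma 1 gives $g_1,g_2\in B_0$. Thus $g\in[B_0B_0]\cap\mathsf{Lex}$. This language is regular by (T4). It has polynomial growth because $B_0$ is sparse, so it is bounded by (B). ∎

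We use these words to turn each word of $K\cap\mathsf{Lex}$ into a template. Fix a complete deterministic automaton $\mathcal A$ for $K\cap\mathsf{Lex}$. Choose a positive multiple $\omega$ of $2|\Sigma|$ such that $z^\omega$ and $z^{2\omega}$ act identically on its states, for every word $z$. Put
$$\ell=\omega\prod_i|z_i|,\qquad H=2\ell d+1,\qquad C=\kappa+H\ell.$$

Let $\mathcal X$ consist of the words $z^{\ell/|z|}$, where $z$ is a cyclic shift of some $z_i$. Every $x\in\mathcal X$ has length $\ell$, and all its positive powers act identically on $\mathcal A$. Every factor of length $\ell$ of a power of some $z_i$ belongs to $\mathcal X$.

If $x=z^{\ell/|z|}$ occurs in a word of $\mathsf{Lex}$, then $z$ is connected by (T3). Moreover:

$(*)$ For any letters $a,b$ of $x$, some occurrence of $a$ in $x$ is below or equal to some occurrence of $b$ in $x$.

To see this, follow a dependence path of at most $|\Sigma|$ letters from $a$ to $b$, taking its $j$th letter in the $j$th copy of $z$.

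**Definition 10 (Skeleton).** The *skeleton* of $w\in K\cap\mathsf{Lex}$ is the template obtained by reading $w$ from left to right as follows. If the remaining word begins with some $x\in\mathcal X$, remove the largest possible power of $x$ and record $x^+$. Otherwise, remove one letter and record it.

The cuts between consecutive items are *boundaries*. A boundary is *wide* if its width in $w$ exceeds $C$. A *bridge* is a pair of concurrent blocks at item indices $i<j<i+H$. It *crosses* the boundaries between them.

**Lemma 3.** *A factor of $w$ in $z_1^*\cdots z_d^*$ meets at most $H$ items. Every wide boundary is crossed by a bridge.*

*Proof.* Suppose that a boundary lies inside an occurrence of $z_i^n$, at distance at least $\ell$ from both ends. If the item before it is a block $x^+$, the next $\ell$ letters also spell $x$, contradicting maximality. If that item is a letter, a word of $\mathcal X$ begins at it, which is again impossible. So each of the $d$ powers contains at most $2\ell$ boundaries, counting its ends. This proves the first claim.

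At a wide boundary there are incomparable sets $X$ and $Y$ of more than $C$ positions each, to its left and right respectively. Let $g$ be the factor strictly between the first $\kappa$ positions of $X$ and the last $\kappa$ positions of $Y$. By Lemma 2 and the first claim, $g$ meets at most $H$ items. It contains more than $H\ell$ positions of each set. So one of these items, $i$, contains more than $\ell$ positions of $X$, and another, $j$, contains more than $\ell$ positions of $Y$. Both are blocks, they lie on opposite sides of the boundary, and $j-i<H$.

Choose $e\in X$ in block $i$, before the last copy of its word. Choose $f\in Y$ in block $j$, after the first copy of its word. Suppose a chain led from $i$ to $j$. Apply $(*)$ in the last copy of block $i$, in each intermediate block of the chain, and in the first copy of block $j$. This gives $e\prec f$, a contradiction. Hence $i$ and $j$ are concurrent. ∎

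**Lemma 4.** *If the skeletons of words in $K\cap\mathsf{Lex}$ contain arbitrarily long runs of consecutive wide boundaries, then $K$ has a relay.*

*Proof.* Call a bridge *maximal* if its interval of items is not properly contained in that of another bridge. Every wide boundary is crossed by a maximal bridge, whose left end is among the $H$ preceding items. In a sufficiently long run, the pigeonhole principle therefore gives left ends $i<i'$ of maximal bridges such that:

- $i'-i\ge H$, and all boundaries between items $i$ and $i'$ are wide;
- $\mathcal A$ is in the same state just before item $i$ and just before item $i'$;
- the $H$ items starting at $i$ coincide with the $H$ items starting at $i'$.

Let $E$ consist of the items $i,\dots,i'-1$. Let $u$ be the part of the word before item $i$, and let $v$ be the part from item $i'$ onwards.

*(R1).* Changing positive exponents does not change the action on $\mathcal A$. So every instance of $E$ leads the state reached after $u$ back to itself, and $v$ is accepted from that state.

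*(R2).* In the original word, no block $x^+$ is immediately followed by $x$. The next $\ell$ letters after a block are determined by the next $\ell$ items, whatever their exponents. Now $E$ and the template of $v$ have the same first $H\ge\ell$ items. Hence no block $x^+$ of any round is followed by $x$, in any instance of $uE^mv$.

If two choices of exponents gave the same word, then at their first difference the block with the smaller exponent would be followed by $x$. So the exponents agree as far as both are defined. Comparing lengths shows that the numbers of rounds agree too.

*(R3).* Let $(i,j)$ be the maximal bridge starting at $i$. Each boundary between $i$ and $i'$ is crossed by a bridge lying within $[i,i'+H)$. For the boundaries before item $j$, take $(i,j)$. A bridge crossing a later boundary ends after $j$, so it starts after $i$ by maximality.

A block lying between two concurrent blocks is concurrent with at least one of them, since chains can be concatenated. Thus all the blocks in the interval of a bridge are linked within that interval. The intervals chosen for two consecutive boundaries intersect. One therefore contains an endpoint of the other, so they share a block.

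It follows that $i$ and $i'$ are linked within $[i,i'+H)$. This part of the skeleton is an initial segment of $EE$, which proves (R3). ∎

**Theorem 1 (Decomposition).** *If a closed regular language $K$ has neither a product nor a relay, then it is tame. Moreover, the parameters can be chosen so that every word of $K\cap\mathsf{Lex}$ itself has an admissible factorization.*

*Proof.* By Lemma 4, some $N$ bounds the number of consecutive wide boundaries. Cut each word of $K\cap\mathsf{Lex}$ at all boundaries that are not wide. These cuts have width at most $C$, and each piece is an instance of a template with at most $N+1$ items. Since $\mathcal X$ is finite, there are finitely many such templates. All their instances lie in one bounded language. ∎

### 3.4 Complexity

Let $K$ be tame, with parameters $C,z_1,\dots,z_d$ as in Definition 9. For $\mathbf n\in\mathbb N^d$, write $z(\mathbf n)=z_1^{n_1}\cdots z_d^{n_d}$.

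Let $G$ consist of the words $w_1\#\cdots w_m\#$ such that $w_1\cdots w_m$ is an admissible factorization of a word of $K$. A cut $uv$ has width above $C$ iff $u\in[\Sigma^*\alpha]$ and $v\in[\beta\Sigma^*]$ for some $\alpha\perp\beta$ of length $C+1$. By (T4), $G$ is effectively regular. Fix a complete deterministic automaton $\mathcal G$ for it.

Now let an NFA for $L$, with states $Q$, be given. At each cut we record the bounded discrepancy between two equivalent words, much as word differences are recorded in automatic groups [9].

**Definition 11 (Transfer relation).** Let $\Delta$ be the finite set of pairs $(\alpha,\beta)$ with $\alpha\perp\beta$ and $|\alpha|=|\beta|\le C$. For a word $w$, the relation $M(w)$ on $Q\times\Delta$ relates $(r,\alpha,\beta)$ to $(r',\alpha',\beta')$ iff some word $s$ labels a path from $r$ to $r'$ and satisfies
$$\beta s\alpha'\equiv\alpha w\beta'.$$

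**Lemma 5.** *Let $w_1\#\cdots w_m\#\in G$. Then $w_1\cdots w_m\in[L]$ iff the composition $M(w_1)\cdots M(w_m)$ relates some $(r,\epsilon,\epsilon)$ with $r$ initial to some $(r',\epsilon,\epsilon)$ with $r'$ accepting.*

*Proof.* By (T1), words modulo $\equiv$ embed in a direct product of free groups, so we may calculate with inverses. Take words $s_j$ and pairs $(\alpha_j,\beta_j)\in\Delta$, with $\alpha_0=\beta_0=\epsilon$, and consider
$$s_1\cdots s_j\,\alpha_j\equiv w_1\cdots w_j\,\beta_j.\tag{$1_j$}$$
Since $\alpha_{j-1}$ and $\beta_{j-1}$ commute, $(1_{j-1})$ says that $s_1\cdots s_{j-1}=w_1\cdots w_{j-1}\alpha_{j-1}^{-1}\beta_{j-1}$ in the group. Given this, $(1_j)$ is equivalent to
$$\beta_{j-1}s_j\alpha_j\equiv\alpha_{j-1}w_j\beta_j.\tag{$2_j$}$$

If the composition relates the required triples, we have all the $(2_j)$ and hence $(1_m)$. So the accepted word $s_1\cdots s_m$ is equivalent to $w_1\cdots w_m$.

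Conversely, split an equivalent accepted word as $s_1\cdots s_m$ with $|s_j|=|w_j|$. At the $j$th cut, (T2) gives $\alpha_j\perp\beta_j$ of equal length satisfying $(1_j)$. This length is at most $C$, and it is zero for $j=m$. All the $(2_j)$ follow, and an accepting run supplies the states. ∎

**Lemma 6.** *The relation $M(z(\mathbf n))$ can be computed in polynomial time from the NFA and from $\mathbf n$ in binary. For every $\mathbf n$ there is $\mathbf n'$, with a number of bits polynomial in $|Q|$, such that $z(\mathbf n)$ and $z(\mathbf n')$ have the same transfer relation and act identically on $\mathcal G$.*

*Proof.* Fix two triples $(r,\alpha,\beta)$ and $(r',\alpha',\beta')$. A finite transducer guesses a word $s$ labelling a path from $r$ to $r'$. In parallel, for each projection $\pi$ on a dependent pair, it parses $\pi(\beta s\alpha')$ according to
$$\pi(\alpha)\,\pi(z_1)^*\cdots\pi(z_d)^*\,\pi(\beta').$$
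It emits a symbol $(\pi,i)$ for each copy of $\pi(z_i)$; when $\pi(z_i)$ is empty, it may emit any number of them. The outputs are accepted by an NFA with $O(|Q|)$ states over a fixed alphabet. By (T1), the two triples are related by $M(z(\mathbf n))$ iff its Parikh image contains the vector with entry $n_i$ at every $(\pi,i)$.

By (P), this condition on $\mathbf n$ is a disjunction of polynomially many systems of linear equations. Each has a bounded number of equations and existential variables, and polynomially bounded coefficients. Eliminate the quantifiers from each system separately by Cooper's method [6]. One step turns a conjunction of boundedly many atoms with polynomially bounded numbers into polynomially many conjunctions of the same kind. Since the number of steps is fixed, we obtain in polynomial time a Boolean combination of linear inequalities and congruences. Doing this for all pairs of triples proves the first claim.

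The action of $z(\mathbf n)$ on $\mathcal G$ is determined by finitely many fixed threshold and congruence tests on the $n_i$. Add these tests to the atoms above, and let $N$ be the product of all the moduli. It has polynomially many bits. Require $\mathbf n'$ to be congruent to $\mathbf n$ modulo $N$, and to give every inequality the same truth value as $\mathbf n$. This is a solvable integer program of polynomial size. It therefore has a solution with polynomially many bits [19]. ∎

**Proposition 5.** *If $K$ is tame, then $\mathrm{Esc}(K)$ is in PSPACE, and every positive instance has a witness of length $2^{|Q|^{O(1)}}$. If $K$ is sparse, the problem is in NP.*

*Proof.* Store a state of $\mathcal G$ and a subset of $Q\times\Delta$. Start with the initial state of $\mathcal G$ and the triples $(r,\epsilon,\epsilon)$ with $r$ initial. Repeatedly guess $\mathbf n$ within the bound of Lemma 6, advance $\mathcal G$ by $z(\mathbf n)\#$, and replace the subset by its image under $M(z(\mathbf n))$. Accept if $\mathcal G$ accepts and the subset contains no $(r,\epsilon,\epsilon)$ with $r$ accepting.

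This nondeterministic algorithm uses polynomial space. It is correct by tameness and Lemmas 5 and 6. No stored configuration needs to repeat, which bounds the length of a witness. If $K$ is sparse, we can choose the parameters so that one iteration suffices. ∎

We can now classify the escape problem.

**Theorem 2.** *For a closed regular language $K$, the following are equivalent: $\mathrm{Esc}(K)$ is decidable; $K$ has neither a product nor a relay; $K$ is tame. Furthermore, $\mathrm{Esc}(K)$ is*

1. *in P if $K$ is finite;*
2. *NP-complete if $K$ is infinite and sparse;*
3. *PSPACE-complete if $K$ is tame and not sparse;*
4. *undecidable if $K$ is not tame.*

*The case can be computed from $\Sigma$, $I$ and an automaton for $K$.*

*Proof.* The equivalence follows from Propositions 3 and 4, Theorem 1 and Proposition 5. For finite $K$, it is enough to test each of its words for membership in $L$. The other upper bounds are in Proposition 5.

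For the lower bounds we argue as in [13], inside $\mathsf{Lex}$. If $K$ is infinite, $K\cap\mathsf{Lex}$ contains some $ux^*v$ with $x\ne\epsilon$. If $K$ is not sparse, it contains some $u\{y,z\}^*v$ with $yz\neq zy$. So it contains $u\mu(\Gamma^*)v$ for an injective morphism $\mu$, where $|\Gamma|=1$ or $|\Gamma|=2$ respectively. Given an NFA for $L_0\subseteq\Gamma^*$, put
$$L=\bigl(\mathsf{Lex}\setminus u\mu(\Gamma^*)v\bigr)\cup u\mu(L_0)v.$$
Then $K\not\subseteq[L]$ iff $L_0\ne\Gamma^*$. Non-universality of NFAs is NP-hard over one letter and PSPACE-hard over two [20].

Finiteness and sparseness are decidable by (B). To decide tameness, run two searches in parallel. The first enumerates $C,z_1,\dots,z_d$, and tests whether erasing $\#$ from the corresponding $G$ gives a language containing $K\cap\mathsf{Lex}$. The second enumerates candidate products and relays. Their defining conditions are decidable; in particular, (R2) is unambiguity of a finite automaton. By Theorem 1, one search succeeds. By the equivalence above, its success determines the answer. ∎

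Call an equational agent *tame* if $P\cap\mathsf{Red}$ is tame. Her *growth* is the number of classes in $P$ that contain a plan of length at most $n$, as a function of $n$. The main result follows.

**Theorem 3 (Classification).** *For every fixed equational agent $(\Theta,P)$, the complexity of $\mathrm{MC}(\Theta,P)$ is as follows, and the case can be computed from $(\Theta,P)$.*

| Agent | Complexity |
|---|---|
| finitely many classes | in P |
| infinitely many classes, polynomial growth | NP-complete |
| tame, growth not polynomial | PSPACE-complete |
| not tame | undecidable |

*For a tame agent, whenever $\mathsf{Kh}(p,q)$ holds, it is witnessed by the class of a plan of length $2^{|W|^{O(1)}}$. For every other equational agent there is no computable bound on this length, and undecidability holds even for deterministic LTSs with a single $p$-state.*

*Proof.* The table follows from Proposition 2 and Theorem 2. A witness for the escape problem in Proposition 2 is itself a plan whose class contains no failing plan. So the length bound follows from Proposition 5.

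Whether the class of a given plan succeeds is decidable, because $\equiv$-classes are finite. A computable bound would therefore make the problem decidable. For the last claim, determinize the automaton before applying Proposition 1. ∎

**Corollary 1.** *Fix finitely many equational agents. Model checking for the full multi-agent language on finite LTSs is in PSPACE if all of them are tame, and undecidable otherwise.*

*Proof.* Label the states with subformulas from the bottom up, solving one instance of $\mathrm{MC}$ for each knowing how subformula. The negative part is immediate from Theorem 3. ∎

### 3.5 Agents with every plan available

When $P=\mathsf{Act}^*$, the case can be read directly from the equations. We use $\Sigma$, $I$ and $k_a$ from Section 3.1.

**Definition 12.** A set $X\subseteq\Sigma$ is *active* if it contains a letter $a$ with $k_a=\infty$, or two distinct dependent letters. It is *rich* if it contains distinct dependent letters $a,b$ with $k_a\ge2$, or distinct letters $a,b,c$ with $b$ dependent on both $a$ and $c$.

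**Lemma 7.** *The language $\mathsf{Red}\cap X^*$ is infinite iff $X$ is active. It is sparse iff $X$ is not rich.*

*Proof.* If $X$ is active, the language contains $a^*$ or $(ab)^*$. Otherwise its letters commute, and each $a$ occurs at most $k_a<\infty$ times.

If $X$ is rich, the language contains $\{ab,aab\}^*$ or $\{ab,cb\}^*$. In each case the two generators do not commute modulo $\equiv$, so there are exponentially many classes. Otherwise, each dependence component of $X$ is a single letter, or a pair with both thresholds equal to 1. The letters of such a pair must alternate, so there are polynomially many classes. ∎

**Theorem 4.** *The problem $\mathrm{MC}(\Theta,\mathsf{Act}^*)$ is undecidable iff $X\perp Y$ for some active $X$ and some rich $Y$. If there are no such sets, it is PSPACE-complete when $\Sigma$ is rich, NP-complete when $\Sigma$ is active but not rich, and in P otherwise.*

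*Proof.* Here $K=\mathsf{Red}$, which is closed under factors. Given such $X$ and $Y$, the words in the proof of Lemma 7 form a product with $u=v=\epsilon$. Conversely, in a product, the letters of $x$ form an active set and those of $yz$ form a rich set, by Lemma 7.

Suppose that there are no such sets. By Theorem 2 and Lemma 7, it remains to exclude a relay $u,E,v$. Write $X^\perp$ for the set of letters independent of all of $X$, and put $\widehat X=X\cup X^\perp$.

Take two concurrent blocks of $EE$, with sets of letters $X$ and $X'$. Both sets are connected and active, and $X'\subseteq X^\perp$. By assumption, $X^\perp$ is not rich. Its dependence components are thus single letters, or pairs with both thresholds 1. A single letter of such a pair is not active, so $X'$ is an entire component of $X^\perp$. This gives $\widehat X\subseteq\widehat{X'}$, and equality follows by symmetry.

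The set $\widehat X$ is not rich, since it is the union of the independent sets $X\subseteq(X')^\perp$ and $X^\perp$, neither of which is rich. Every item between the two blocks uses only letters of $\widehat X$, since any other letter would depend on both blocks.

Follow the path given by (R3). The set $\widehat X$ stays the same along it, and the intervals of its concurrent pairs cover the first round. So $E$ uses only letters from one set that is not rich. Yet (R1) and (R2), with exponents 1 and 2, give at least $2^m$ inequivalent reduced instances of $E^m$ of length $O(m)$. This contradicts Lemma 7. ∎

We can always take $|X|\le2$ and $|Y|\le3$. When all thresholds are infinite, the criterion says that some letter commutes with two distinct dependent letters, which is the classical failure of transitivity. When all thresholds are 1, it resembles Caprace's criterion for isolated flats in Coxeter groups [5].

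**Example 2.** Let a baker add milk ($m$), add flour ($f$) and open the oven ($o$), with every plan available. Each row adds equations to the previous one.

| Equations added | Complexity |
|---|---|
| none | PSPACE-complete |
| $om=mo$, $of=fo$ | undecidable |
| $oo=o$ | PSPACE-complete |
| $mf=fm$ | NP-complete |
| $mm=m$, $ff=f$ | in P |

**Remark 1 (Common knowing how).** For agents with the same repertoire, define common knowing how through the transitive closure of the union of their relations, as is done for common knowledge. This closure is the congruence generated by the union of their equations, so Theorem 3 applies to it. For instance, take the actions and repertoire of Example 2, give one baker only $om=mo$, and give another only $of=fo$. Checking the know-how of either is PSPACE-complete, while checking their common know-how is undecidable.

## 4 Final Remarks

We have classified model checking for the three confusions that motivated the uncertainty-based semantics, for every fixed agent with finitely many actions and a closed regular repertoire. The problem is decidable exactly when her reduced plans split, at cuts of bounded width, into pieces from one bounded language. In that case polynomial space suffices. Otherwise her plans contain a product or a relay, and either pattern makes the problem undecidable.

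**Future work.** First, our procedure for deciding tameness has no stated complexity bound, and our bounds for model checking treat the agent as fixed. Both questions deserve study with the agent as part of the input.

Second, the proofs use closure of the repertoire. One could instead take the closure of an arbitrary regular set of plans, which need not be regular, or restrict the congruence to a regular set that is not closed.

Finally, distributed knowing how leads to intersections of congruences, which need not be generated by equations of our three forms. Equations such as $ab=\epsilon$, describing an agent who takes one action to undo another, also fall outside the classification.
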